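\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\MD}{MD}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Flin}{\mathcal{F}_{\mathrm{lin}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
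\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bhbeta}{\widehat{\boldsymbol{\beta}}}
\newcommand{\bhgamma}{\widehat{\boldsymbol{\gamma}}}
\newcommand{\bhmu}{\widehat{\boldsymbol{\mu}}}
\newcommand{\bhSigma}{\widehat{\boldsymbol{\Sigma}}}
\newcommand{\ximp}{\widehat{\boldsymbol{x}}}
\newcommand{\halpha}{\widehat{\alpha}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\tth}{\widetilde{h}}

\title{\bf Optimal Breakdown and Prediction Bounds for\\
Regression with Cellwise Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cellwise least trimmed squares (cellLTS) estimator of Raymaekers
and Rousseeuw has breakdown value $(n-h+1)/n$ when the $p$ regressors
are in general position and $h\geqslant\lfloor(n+p+1)/2\rfloor$. We
show that, for fixed tuning constants, this holds for every dataset,
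every $p$ and every $h>n/2$. This yields the highest breakdown value
that a shift equivariant estimator can have. Such a result only says
that the fit stays bounded, so we go on to determine how small its
error can be made. Let $R(\eps)$ be the best worst-case mean absolute
prediction error of an oracle that knows the clean distribution, when
each cell of a new case is replaced with probability at most $\eps$.
Suppose that a known fraction $0<\eps<1/2$ of each training column
may be replaced as well. Then the error $R(7\eps)/(1-2\eps)$ is
asymptotically attainable in every fixed dimension, at every
distribution with an integrable response. Neither the constant 7 nor
the factor $1/(1-2\eps)$ can be lowered, and one linear program comes
within a factor $1+2\eps$. For unknown $\eps$ we adjust the cellLTS
predictions. Apart from a chosen fraction of the new cases and those
with a far outlying response, their large-sample error is within a
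factor of $R(\eps)$ that grows like $(\ln(1/\eps))^{1+o(1)}$ as
$\eps\to0$. An integral test determines exactly which factors are
possible.
\end{abstract}

\section{Introduction}\label{sec:intro}

A few wrong numbers can ruin a least squares fit. Robust regression
methods such as least trimmed squares \citep{R84} prevent this by
setting suspicious cases aside. That works as long as most cases are
entirely clean. In the cellwise model of \citet{AVYZ09} it is the
individual entries of the data matrix that get replaced, and with
many variables there may be no clean case left.

Guarantees against cellwise outliers are scarce. With $p$ regressors,
a regression and scale equivariant estimator has a cellwise breakdown
value of at most about $1/(p+1)$ \citep{RR23}. The first positive
result is due to \citet{RR26}. Their cellLTS method cleans the
regressors by the cellMCD estimator \citep{RR24} and then runs a
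ridge version of least trimmed squares. They proved that its
breakdown value is $(n-h+1)/n$ if the regressors are in general
position and the coverage $h$ is at least $\lfloor(n+p+1)/2\rfloor$;
see also the review by \citet{HRR26}. Later \citet{CHR26} obtained
lower bounds on the breakdown values of a multivariate ridge method.
Both methods impute suspicious cells of a new case before they
predict its response. In another line of work, \citet{DDKLP25} found
the optimal error of the coefficients up to constant factors, for
independent standard Gaussian regressors.

A breakdown value does not tell us whether a fit is any good. The
rule that ignores the regressors and predicts the median response has
the maximal value, and the bound on the cellLTS slopes in the proof
of \citet{RR26} grows in proportion to $n$. We therefore strengthen
their theorem in two stages. First we drop general position and the
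restriction that $p$ places on $h$. This raises the best breakdown
value from $(\lfloor(n-p)/2\rfloor+1)/n$ to
$\lfloor(n+1)/2\rfloor/n$, which is optimal under shift equivariance.
It takes only a refinement of their argument.

Our main contribution is the second stage, which replaces the word
`bounded' by a sharp bound. The benchmark is an oracle that knows the
clean distribution and only has to cope with outlying cells in the
new case. We show that when the contamination level $\eps$ is known,
contaminated training data cost no more than multiplying the oracle's
level by 7 and its mean absolute error by $1/(1-2\eps)$. When $\eps$
is unknown the price for error quantiles is essentially
$\ln(1/\eps)$. These bounds hold in finite samples relative to a
chosen space of prediction rules, and asymptotically relative to all
rules. Their constants do not depend on $p$, and the regressors may
be skewed, discrete or collinear.

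A toy example shows where the 7 comes from. Take a binary regressor
$x$ and a binary response $y$. At $x=1$, the advantage of predicting
1 instead of 0 is the frequency of $(x,y)=(1,1)$ minus that of
$(1,0)$. Replaced responses can change this advantage by $2\eps$, and
replaced regressor cells by $\eps$. So two clean datasets whose
advantages are $6\eps$ apart can be made to look the same. Outliers
in the new case cost another $\eps$. We will see that no distribution
in any dimension requires a larger constant.

Several of our tools have precursors. Protection against transport
perturbations is known to act as a Lipschitz penalty \citep{SKM19},
also when optimizing over all decision rules \citep{ZYG24}, and our
Proposition~\ref{prop:oracle} is a cellwise version of that fact.
\citet{BLV23} bound the test loss under corruption of both training
and test data. Reasoning about all distributions near the data goes
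back at least to \citet{DL88}, and \citet{BKM19} used the minimax
theorem to obtain an optimal approximation factor in density
estimation. Our treatment of unknown $\eps$ is in the spirit of
\citet{L90}. A cascade of classifiers with different degrees of
robustness appears in \citet{M23}.

Section~\ref{sec:prelim} recalls cellLTS and describes the oracle.
The main results are in Section~\ref{sec:method}.
Section~\ref{sec:algo} deals with computation and high dimensions,
and Section~\ref{sec:concl} contains closing remarks. All proofs are
in Section~\ref{supp:proofs} of the Supplementary Material.

\section{Preliminaries}\label{sec:prelim}

\subsection{Cellwise contamination}

The clean dataset is the $n\times(p+1)$ matrix $\bZ$ with rows
$(y_i,\bx_i)$. By $\bZ^m$ we denote any matrix obtained from it by
replacing at most $m$ cells in each column, including that of the
response. The cellwise breakdown value of an estimator
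$\bhgamma=(\halpha,\bhbeta)$ of the intercept and slopes is
\[
 \eps_n^*(\bhgamma,\bZ)=\min\Big\{\frac mn:\
 \sup_{\bZ^m}\|\bhgamma(\bZ^m)-\bhgamma(\bZ)\|_2=\infty\Big\}.
\]
For the casewise breakdown value one replaces $m$ rows instead. For a
compact interval $I$ we write $|I|$ for its length, and $y_I$ for the
projection of $y$ on $I$, that is, the point of $I$ nearest to $y$.

\subsection{The cellLTS method}\label{sec:cellLTS}

Fix constants $a>0$, $\lambda>0$ and $q_1,\ldots,q_p$. A pattern
$\bw\in\{0,1\}^p$ flags the cells with $w_j=0$, and missing cells are
always flagged. The cellMCD cost of a row $\bx$ is
\begin{equation}\label{eq:cost}
 \ln|\bSigma^{(\bw)}|+\ln(2\pi)\sum_jw_j
 +\MD^2(\bx,\bw,\bmu,\bSigma)+\sum_jq_j(1-w_j),
\end{equation}
where the determinant and the Mahalanobis distance $\MD$ use only the
unflagged variables. The method works with the differences in a list
of pairs of cases. It has coverages $h$ and $\tth\geqslant1$, and we
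require that
\begin{equation}\label{eq:pairs}
 \mbox{every set of $h$ cases contains at least $\tth$ pairs of the
 list.}
\end{equation}
The theorem of \citet{RR26} concerns the list of all ordered pairs,
with $\tth=h(h-1)$. Their faster version uses the neighbors in $k$
cyclic orderings of the cases. It satisfies \eqref{eq:pairs} if we
take $\tth=k(2h-n)$, since removing a case destroys at most two pairs
per ordering. The steps are as follows.
\begin{enumerate}[(a)]
\item Minimize the total cost \eqref{eq:cost} of the regressor
 differences over $\bSigma$ and the patterns, with $\bmu=\bzero$, all
 eigenvalues of $\bSigma$ at least $a$, and at least $\tth$ unflagged
 cells per column. Let $\bhSigma$ be half the resulting matrix.
\item Let $\bhmu$ be the coordinatewise median of the regressors.
\item To clean a training row or a new row $\bx$, first flag the
 cells with
 $(x_j-\widehat\mu_j)^2>\chi^2_{1,0.99}\widehat\Sigma_{jj}$. Update
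 this pattern by steps that do not increase \eqref{eq:cost} at
 $(\bhmu,\bhSigma)$. Replace the flagged cells by their Gaussian
 conditional means, yielding $\ximp$.
\item Let $\bhbeta$ minimize
 $\lambda\sum_j\widehat\Sigma_{jj}\beta_j^2$ plus the sum of the
 $\tth$ smallest values
 $(y_i-y_\ell-(\ximp_i-\ximp_\ell)^\top\bbeta)^2$ among the pairs
 $(i,\ell)$ with observed responses.
\item Let $\halpha$ be the mean of the $h$ values
 $y_i-\ximp_i^\top\bhbeta$ with the smallest variance. The prediction
 at $\bx$ is $\widehat y(\bx)=\halpha+\ximp^\top\bhbeta$.
\end{enumerate}
Step (d) is written in the original units, in which the scale
estimate of the response cancels out.

\subsection{Prediction by an oracle}\label{sec:oracle}

Let the new case $(\bX,Y)$ have distribution $P$. Throughout we
assume that $\E|Y|<\infty$, and we put $d_P=\min_t\E|Y-t|$. Instead
of $\bX$ we observe an {\it $\eps$-contaminated version} $\bX'$. This
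is any random vector with $\Pr(X_j'\neq X_j)\leqslant\eps$ for all
$j$, and it may depend on $(\bX,Y)$ in any way. A {\it rule} is a
Borel function $f:\R^p\to\R$. Its worst-case error and the
{\it oracle error} are
\[
 \Err_P(f,\eps)=\sup_{\bX'}\E|Y-f(\bX')|
 \qquad\mbox{and}\qquad R(\eps)=\inf_f\Err_P(f,\eps).
\]
The oracle thus knows $P$ and $\eps$, and may flag and impute cells
in whatever way it likes.

Put $L_P(f)=\E|Y-f(\bX)|$. For bounded $f$, let $\Delta_j(f)$ be the
supremum of $|f(\bx)-f(\bx')|$ over all $\bx,\bx'$ that differ only
in cell $j$, and put $\|f\|=\sum_j\Delta_j(f)$. Changing one cell at
a time gives
\begin{equation}\label{eq:lip}
 |f(\bx)-f(\bx')|\leqslant\sum_j\Delta_j(f)\,\ind\{x_j\neq x_j'\}.
\end{equation}
So the interval $I_f=[\inf f,\sup f]$ has length at most $\|f\|$, and
\begin{equation}\label{eq:errbound}
 \Err_P(f,\eps)\leqslant L_P(f)+\eps\|f\|.
\end{equation}

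A {\it rule space} $\cF$ is a finite-dimensional linear space of
bounded rules that contains the constants. It is chosen before seeing
the data. We write
\[
 R_\cF(\eps)=\min_{f\in\cF}\big(L_P(f)+\eps\|f\|\big).
\]
We have two rule spaces in mind. The space $\Flin$ consists of the
linear rules $\alpha+\sum_j\beta_j(x_j)_{J_j}$ in cells winsorized to
intervals $J_j$ of positive length. There
$\|f\|=\sum_j|\beta_j||J_j|$. The space $\cF_N$ consists of all
functions of the cells after rounding each of them to the grid
$\{k/N:k\in\mathbb Z,\ |k|\leqslant N^2\}$.

\begin{proposition}\label{prop:oracle}
For every $P$ and $\eps>0$,
\[
 R(\eps)=\inf_{f\ \mathrm{bounded}}\big(L_P(f)+\eps\|f\|\big)
 =\lim_{N\to\infty}R_{\cF_N}(\eps).
\]
\end{proposition}

The midpoint of $I_f$ shows that $d_P\leqslant L_P(f)+\|f\|/2$. For
$0<\eps\leqslant1\leqslant c$ we thus have
\begin{equation}\label{eq:Rfacts}
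 \eps\,d_P\leqslant R(\eps)\leqslant R_\cF(\eps)\leqslant d_P
 \qquad\mbox{and}\qquad R_\cF(c\eps)\leqslant c\,R_\cF(\eps).
\end{equation}

\subsection{Distributions compatible with the data}

Let $Q$ be the empirical distribution of the observed data $\bZ^m$.
Missing cells may be filled in arbitrarily and counted as replaced.
We write $(P-Q)[u]$ for the difference between the expectations of
$u(\bx,y)$ under $P$ and $Q$. Given a rule space $\cF$, we call $P$
{\it $\eps$-compatible} with $Q$ if
\begin{align}
 \big|(P-Q)\big[\,|y_I-f(\bx)|\,\big]\big|
 &\leqslant\eps\,\big(|I|+\|f\|\big),\label{eq:C1}\\
 \big|(P-Q)\big[\ind\{y\in J\}\,|y_I-f(\bx)|\,\big]\big|
 &\leqslant\eps\,\big(\sup_{\bx,y}|y_I-f(\bx)|+\|f\|\big)
 \label{eq:C2}
\end{align}
for all $f\in\cF$, compact intervals $I$, and intervals $J$. Taking
$I=\{0\}$ and $f=1$ in \eqref{eq:C2} gives
\begin{equation}\label{eq:C3}
 |P(y\in J)-Q(y\in J)|\leqslant\eps.
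\end{equation}
This notion lets us treat fixed datasets and random samples together,
because sampling error acts like a little extra contamination.

\begin{proposition}\label{prop:compat}
(a) The empirical distribution of any dataset $\bZ$ is
$(m/n)$-compatible with that of every $\bZ^m$.

\noindent(b) Let the rows of $\bZ$ be i.i.d.\ from $P$. Put
$D=\dim\cF$, or $D=2\ln(2p)$ if $\cF=\Flin$, and let
$\eta=100\sqrt{(D+t)/n}$ with $t>0$. With probability at least
$1-e^{-t}$, the distribution $P$ is $(m/n+\eta)$-compatible with the
empirical distribution of $\bZ^m$, for all $m$ and all $\bZ^m$.
\end{proposition}

\section{Methodology}\label{sec:method}

\subsection{Breakdown}

\begin{theorem}\label{thm:bdv}
Let $\bZ$ be any dataset with any number of regressors, let
$n/2<h\leqslant n$, and consider cellLTS as defined in
Section~\ref{sec:cellLTS}.
\begin{enumerate}[(a)]
\item If at most $n-h$ cells per column are replaced or made missing,
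 then $\|\bhgamma\|_2$ and $\sup_{\bx}|\widehat y(\bx)|$ stay below a
 bound that depends only on $\bZ$ and the tuning constants.
\item The cellwise and casewise breakdown values both equal
 $(n-h+1)/n$.
\item For $h=\lfloor n/2\rfloor+1$ this is $\lfloor(n+1)/2\rfloor/n$.
 No estimator whose intercept is equivariant to shifts of the
 response has a higher breakdown value.
\end{enumerate}
\end{theorem}

So cellLTS can withstand about $p/2$ more outliers per column than
was known. The theorem also covers $p\geqslant n$, tied or collinear
regressors, and the faster symmetrization with $\tth=k(2h-n)$.

\subsection{Estimation at a known contamination level}

Choosing $h$ amounts to announcing that up to a fraction
$\eps=(n-h)/n$ of each column may be bad. We now ask how accurate a
fit can be under that same assumption. Proposition~\ref{prop:oracle}
suggests using $\|f\|$ in place of the ridge penalty. We define the
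{\it cellwise least absolute deviations} (cellLAD) fit to the
observed rows $(y_i',\bx_i')$ as
\begin{equation}\label{eq:cellLAD}
 \hf\in\argmin_{f\in\cF}\Big(\frac1n\sum_{i=1}^n|y_i'-f(\bx_i')|
 +4\eps\|f\|\Big).
\end{equation}

\begin{theorem}\label{thm:known}
Let $0<\eps<1/2$ and let $\cF$ be any rule space.
\begin{enumerate}[(a)]
\item For every $P$ that is $\eps$-compatible with $Q$,
\[
 \Err_P(\hf,\eps)\leqslant\frac{1+2\eps}{1-2\eps}\,R_\cF(7\eps)
 \qquad\mbox{and}\qquad\|\hf\|\leqslant\frac{2d_P}{\eps}\,.
\]
\item There is a rule $f^\circ\in\cF$, depending only on $Q$, $\eps$
 and $\cF$, such that for every such $P$
\[
 \Err_P(f^\circ,\eps)\leqslant\frac{R_\cF(7\eps)}{1-2\eps}\,.
\]
\end{enumerate}
\end{theorem}

This is a quantitative breakdown theorem. Take $n/2<h<n$ and
$\eps=(n-h)/n$, and let $P$ be the empirical distribution of an
arbitrary dataset $\bZ$. By Proposition~\ref{prop:compat}(a) the
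theorem applies to every $\bZ^{n-h}$. For $\cF=\Flin$ it gives
$\sum_j|\widehat\beta_j||J_j|\leqslant2d_P/\eps$, a bound that
involves neither $n$ nor $p$. The error bound then confines the
intercept, so the breakdown value of cellLAD is at least $(n-h+1)/n$.
For random samples we can compete with all rules.

\begin{corollary}
Fix $p$ and $P$, let the rows of $\bZ$ be i.i.d.\ from $P$, and let
$m/n\to\eps\in(0,1/2)$. Use $\cF_N$ with $N\to\infty$ and
$N^{2p}=o(n)$, and tune $f^\circ$ at the level $\max(\eps,m/n+\eta)$
with $t=\ln n$. Then, with probability tending to 1,
\[
 \sup_{\bZ^m}\Err_P(f^\circ,\eps)\leqslant
 \frac{R(7\eps)}{1-2\eps}+o(1)\leqslant
 \frac{7R(\eps)}{1-2\eps}+o(1).
\]
The same holds for cellLAD with an extra factor $1+2\eps$.
\end{corollary}

Both constants are the best possible, already in simple regression.

\begin{theorem}\label{thm:sharp}
Let $p=1$ and $\eps=m/n\in(0,1/2)$, and consider any method that
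turns $\bZ^m$ into a rule $f$. Below, $P$ is the empirical
distribution of $\bZ$.
\begin{enumerate}[(a)]
\item If $n$ is even, there are $\bZ$ and $\bZ^m$ with
 $\Err_P(f,\eps)\geqslant R(c\eps)/(1-2\eps)>0$ for all $c>0$.
\item For $0<c<7$ there are $\kappa>0$ and $m_0$, depending only on
 $c$, with the following property. If $m\geqslant m_0$ and
 $n\geqslant10m$, there are $\bZ$ and $\bZ^m$ with
 $\Err_P(f,\eps)\geqslant(1+\kappa)R(c\eps)>0$.
\end{enumerate}
\end{theorem}

Since $1/(1-2\eps)<1+\kappa$ for small $\eps$, part (b) rules out
any constant below 7. The same examples show that the constants in
the first inequality of the Corollary cannot be lowered either.

\subsection{Out-of-sample predictions at an unknown level}
\label{sec:unknown}

For $\eps\geqslant1/14$ we have $R(7\eps)=d_P$, so
Theorem~\ref{thm:known} then promises no more than a constant fit
would. Tuning for a high $\eps$ just to be safe can therefore be
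wasteful, and we would prefer a single rule that is good at all
levels. We obtain one by passing the cellLTS prediction through a
sequence of bands that are less and less sensitive to outlying cells.

Choose a probability $\delta\in(0,1)$, a cutoff $b\geqslant1$, and a
nonincreasing function $\rho:(0,1]\to[2,\infty)$ with
\begin{equation}\label{eq:test}
 \int_0^1\frac{d\eps}{\eps\,\rho(\eps)\ln\rho(\eps)}<\infty.
\end{equation}
Define
\begin{equation}\label{eq:ladder}
 \eps_0=1,\qquad\rho_k=\rho(\eps_k),\qquad
 \eps_{k+1}=\eps_k/\rho_k,\qquad S=\sum_{k\geqslant0}1/\rho_k\,.
\end{equation}
We will show that \eqref{eq:test} is equivalent to $S<\infty$. Put
$\delta_k=\delta/(2S\rho_{k-1})$ for $k\geqslant1$, so
$\sum_k\delta_k=\delta/2$. Let $K$ be the first index with
$\eps_K\leqslant1/n$.

\vspace{2mm}
\noindent\textbf{Step 1.} Let $I$ be the interval centered at the
median of the observed responses, with radius $b$ times their
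(unscaled) median absolute deviation. Put $s=|I|$.

\vspace{2mm}
\noindent\textbf{Step 2.} For $k=1,\ldots,K$ let $f_k$ minimize
$n^{-1}\sum_{i:\,y_i'\in I}|y_i'-f(\bx_i')|$ over all $f\in\cF$ with
$\|f\|\leqslant s/\eps_k$. Let $w_k$ be the minimal value divided by
$\delta_k$, and put $B_k(\bx)=[f_k(\bx)-w_k,\,f_k(\bx)+w_k]$.

\vspace{2mm}
\noindent\textbf{Step 3.} At a new $\bx$, project $\widehat y(\bx)$
successively on $B_K(\bx),\ldots,B_1(\bx)$ and finally on $I$. We
call the result $F(\bx)$ the {\it guarded prediction}.

\vspace{2mm}
Since $F$ takes values in $I$, it stays bounded as long as fewer than
half of the responses are replaced. By Markov's inequality, at most
$n\delta/2$ training cases have a response inside $I$ but outside one
of the bands. For all other training cases with a response in $I$,
guarding cannot increase the prediction error.

The responses that are too far out to be predicted are accounted for
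by
\[
 \tau_b(\eps)=\sup\big\{\Pr(|Y-t|>br):\ t\in\R,\ r\geqslant0,\
 \Pr(|Y-t|\leqslant r)\geqslant\tfrac12-\eps\big\}.
\]
If $Y$ has no atoms then $\tau_b(\eps)\to0$ as $b\to\infty$, because
the admissible intervals $[t-r,t+r]$ have lengths bounded away from
zero and meet a fixed compact set.

\begin{theorem}\label{thm:unknown}
Assume \eqref{eq:test} and put $C=72S+540$. For every
$\eps\in[1/n,1/2)$, every $P$ that is $\eps$-compatible with $Q$, and
every $\eps$-contaminated version $\bX'$ of a new case from $P$,
\[
 \Pr\Big(|Y-F(\bX')|>\frac{C\,b}{\delta\,(1-2\eps)}\,
 \rho(\eps)\,R_\cF(\eps)\Big)\leqslant\delta+\tau_b(\eps).
\]
\end{theorem}

Here the training data are held fixed. The rule $F$ does not use
$\eps$, and with the spaces $\cF_N$ of the Corollary the term
$R_\cF(\eps)$ tends to $R(\eps)$. The guarantee comes from the bands,
so any other initial prediction may be used in Step 3. The unusual
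looking condition \eqref{eq:test} is exactly the right one, even for
a method that is told $P$.

\begin{theorem}\label{thm:price}
Let $\rho:(0,1]\to[2,\infty)$ be nonincreasing and violate
\eqref{eq:test}. Let $C\geqslant1$ and $0<\delta<1/2$. Then there are
a dimension $p$, a distribution $P$ with bounded regressors and
$Y=\bbeta^\top\bX$, and a finite set of levels in $(0,1/4)$, with the
following property. Every rule $f$ satisfies
\[
 \Pr\big(|Y-f(\bX')|>C\rho(\eps)R(\eps)\big)>\delta
\]
for one of these levels $\eps$ and some $\eps$-contaminated $\bX'$.
At these levels $\tau_b(\eps)=0$ for all $b\geqslant17$.
\end{theorem}

For instance, a factor that behaves like
$\ln(1/\eps)(\ln\ln(1/\eps))^\nu$ as $\eps\to0$ is attainable for
every $\nu>0$, whereas $\ln(1/\eps)$ itself is not.

\section{More about the algorithm}\label{sec:algo}

\subsection{Optimizing the objective functions}

On $\Flin$ the problem \eqref{eq:cellLAD} is a LAD-lasso
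\citep{WLJ07} on winsorized cells, hence a linear program. On $\cF_N$
we take as unknowns the values of $f$ on the grid and numbers
$\Delta_1,\ldots,\Delta_p$. We impose
$|f(\bx)-f(\bx')|\leqslant\Delta_j$ for grid points that differ only
in cell $j$. This is again a linear program, of size polynomial in
$n$ when the grid has at most $n$ points. The guarded prediction
requires $K\leqslant\lceil\log_2n\rceil$ such programs in addition to
the initial fit.

\subsection{Many regressors}

The grid needs a sample size exponential in $p$, whereas for $\Flin$
the term $\eta$ is only of order $\sqrt{\ln(2p)/n}$. For independent
regressors, skewed or not, little is lost by using $\Flin$.

\begin{proposition}\label{prop:linear}
Let $Y=\alpha+\bbeta^\top\bX+E$, where $X_1,\ldots,X_p,E$ are
independent and each $X_j$ has variance 1. Let $0<\eps\leqslant1/2$
and $B\geqslant1$. Suppose that $|J_j|\leqslant B$ and that
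$X_j-(X_j)_{J_j}$ has standard deviation at most $\eps$, for all $j$.
Then $R_{\Flin}(\eps)\leqslant33B\,R(\eps)$.
\end{proposition}

In this situation, if $m/n+\eta\leqslant\eps<1/2$, then with
probability at least $1-e^{-t}$ the error of cellLAD is at most an
absolute constant times $B\,R(\eps)/(1-2\eps)$. This allows $p$ to be
much larger than $n$. For standard exponential regressors we can take
$B=\ln(2/\eps^2)$.

\section{Conclusion}\label{sec:concl}

The breakdown theorem for cellLTS needs neither general position nor
a bound on the dimension, and the method can reach the highest
breakdown value compatible with shift equivariance. Below that value
one can guarantee much more than boundedness. At a known level $\eps$
the sharp bound on the prediction error is $R(7\eps)/(1-2\eps)$, and
at an unknown level the attainable factors for error quantiles are
characterized by \eqref{eq:test}.

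The error bounds concern cellLAD, $f^\circ$ and the guarded
predictions, and we do not claim them for cellLTS itself. We have no
efficient algorithm for $f^\circ$. The constants in
Proposition~\ref{prop:compat} and Theorem~\ref{thm:unknown} have not
been optimized, and the empirical performance of the new methods
remains to be studied.

\clearpage
\appendix
\begin{center}
{\Large Supplementary Material}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proofs}\label{supp:proofs}

\noindent{\bf Proof of Proposition~\ref{prop:oracle}.}
By \eqref{eq:errbound} the infimum in the statement lies between
$R(\eps)$ and $R_{\cF_N}(\eps)$. So it suffices to show that
$\limsup_NR_{\cF_N}(\eps)\leqslant\Err_P(f,\eps)$ for each rule $f$
with finite error. Such an $f$ is bounded, because with probability
$\min(\eps,1)$ we may replace $\bX$ by any fixed point, independently
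of $(\bX,Y)$.

Let $V(e_1,\ldots,e_p)$ be the supremum of $\E|Y-f(\bX')|$ under the
constraints $\Pr(X_j'\neq X_j)\leqslant e_j$. This function is finite
and nondecreasing on $[0,\infty)^p$, and it is concave since
contaminations can be mixed. It therefore has a supergradient
$(v_1,\ldots,v_p)\geqslant\bzero$ at the interior point
$(\eps,\ldots,\eps)$. Put
$H(\bx,\bx')=\sum_jv_j\ind\{x_j\neq x_j'\}$. Then every $\bX'$,
without any constraint, satisfies
\begin{equation}\label{eq:lagr}
 \E\big[\,|Y-f(\bX')|-H(\bX,\bX')\big]+\eps\sum_jv_j
 \leqslant\Err_P(f,\eps).
\end{equation}
A finite supremum of a Borel function over one of its Euclidean
arguments is universally measurable, and it is attained up to any
positive tolerance by a universally measurable selector
\citep[Propositions 7.47 and 7.50]{BS78}. Hence \eqref{eq:lagr}
remains true with $\sup_{\bx'}(|Y-f(\bx')|-H(\bX,\bx'))$ inside the
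expectation.

Define $g(\bx)=\sup_{\bx'}(f(\bx')-H(\bx,\bx'))$. This function is
bounded and universally measurable, and $\Delta_j(g)\leqslant v_j$ by
the triangle inequality for $H$. Both $g(\bx)-y$ and
$y-g(\bx)\leqslant y-f(\bx)$ are at most
$\sup_{\bx'}(|y-f(\bx')|-H(\bx,\bx'))$. Therefore
$L_P(g)+\eps\sum_jv_j\leqslant\Err_P(f,\eps)$.

It remains to approximate $g$. By Lusin's theorem, its restriction to
some compact set $G$ with $\Pr(\bX\notin G)$ arbitrarily small is
continuous. Put
\[
 g_M(\bx)=\min_{\bz\in G}\Big(g(\bz)
 +\sum_jv_j\min(1,M|x_j-z_j|)\Big).
\]
These functions are continuous, nondecreasing in $M$, and bounded in
absolute value by $\sup|g|+\sum_jv_j$, and
$\Delta_j(g_M)\leqslant v_j$. For $\bx\in G$ we have
$g_M(\bx)\leqslant g(\bx)$. A limit point $\bz$ of the minimizers
shows that
$\lim_Mg_M(\bx)\geqslant g(\bz)+H(\bx,\bz)\geqslant g(\bx)$. So
$g_M\to g$ on $G$, and $L_P(g_M)$ can be made arbitrarily close to
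$L_P(g)$. Finally, rounding the arguments of $g_M$ gives rules in
$\cF_N$ with $\Delta_j\leqslant v_j$ that converge boundedly to $g_M$
as $N\to\infty$. \hfill$\square$

\vspace{4mm}
\noindent{\bf Proof of Proposition~\ref{prop:compat}.}
(a) Replacing a response changes the integrand in \eqref{eq:C1} by at
most $|I|$, and that in \eqref{eq:C2} by at most $\sup|y_I-f(\bx)|$.
Replacing a cell of regressor $j$ changes either integrand by at most
$\Delta_j(f)$. Now sum over the replaced cells.

(b) Let $P_n$ be the empirical distribution of $\bZ$. By (a) it
suffices to show that $P$ is $\eta$-compatible with $P_n$. Divide
$y_I-f(\bx)$ by the factor that multiplies $\eps$ in \eqref{eq:C1} or
\eqref{eq:C2}, and call the result $u$. (If that factor is zero there
is nothing to prove.) For \eqref{eq:C2} we have $|u|\leqslant1$. For
\eqref{eq:C1} the range of $u$ has length at most 1. If $u$ has a
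constant sign we may shift it until $\inf|u|=0$ without changing
$(P-P_n)[|u|]$, so again $|u|\leqslant1$. In both cases
$u=\phi(y)-f_0(\bx)$, where $\phi$ is nondecreasing with values in
$[-1,1]$, and $f_0\in\cF$ has $f_0(\bzero)=0$ and $\|f_0\|\leqslant1$.
We must bound
\[
 U=\sup_{J,u}\big|(P-P_n)[\ind\{y\in J\}|u|]\big|.
\]
Let $\sigma_i$ be independent random signs and put
$u_i=u(\bx_i,y_i)$. We use three standard inequalities \citep{LT91}.
Symmetrization costs a factor 2. Once the cases are sorted by $y_i$,
a sum over $y_i\in J$ is a difference of two partial sums, so by
L\'evy's maximal inequality dropping the indicator costs a factor 4.
By the contraction principle, replacing $|u|$ by $u$ costs a
factor 2. Thus
\[
 \E U\leqslant\frac{16}n\,\E\sup_u\Big|\sum_i\sigma_iu_i\Big|.
\]
The function $(\phi+1)/2$ is an average of indicators of half-lines.
By Doob's inequality the largest absolute partial sum of the signs
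has mean at most $2\sqrt n$, so $\phi$ contributes at most $5\sqrt n$
to the last expectation. By \eqref{eq:lip} we have $|f_0|\leqslant1$.
So the vectors $(f_0(\bx_i))_i$ have length at most $\sqrt n$ and lie
in a subspace of dimension at most $\dim\cF$, and $f_0$ contributes
at most $\sqrt{n\dim\cF}$. For $\Flin$ each $f_0$ is a convex
combination of $2p$ fixed functions bounded by 1, and the
sub-Gaussian maximal inequality gives $\sqrt{2n\ln(2p)}$. Hence
$\E U\leqslant96\sqrt{D/n}$. One row changes $U$ by at most $1/n$, so
the bounded differences inequality \citep{BLM13} yields
$U\leqslant\E U+\sqrt{t/(2n)}\leqslant\eta$ with probability at least
$1-e^{-t}$. \hfill$\square$

\vspace{4mm}
\noindent{\bf Proof of Theorem~\ref{thm:bdv}.}
(a) Here `bounded' means bounded in terms of $\bZ$ and the tuning
constants. By \eqref{eq:pairs}, each column has at least $\tth$
differences of two untouched cells. Flagging all other differences
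and taking $\bSigma=a\boldsymbol I$ is feasible in step (a) and has a
bounded cost. At any feasible point the cost of each row is bounded
below. Moreover, for each $j$ some row has $w_j=1$, and for that row
$\ln|\bSigma^{(\bw)}|\geqslant\ln\Sigma_{jj}-p\,|\ln a|$. So
$\bhSigma$ is bounded, and its eigenvalues are at least $a/2$. The
median $\bhmu$ is bounded because $h>n/2$.

For an arbitrary row $\bx$, the initial pattern in step (c) retains
only bounded cells, so its cost is bounded. The final pattern costs
no more, hence its $\MD^2$ is bounded. Imputing conditional means
makes the full Mahalanobis distance of $\ximp$ equal to this partial
one. So $\ximp$ is bounded, uniformly in $\bx$.

For the slopes we compare with $\bbeta=\bzero$, as in \citet{ACG13}
and \citet{RR26}. At least $\tth$ response differences are untouched,
so
\[
 (\lambda a/2)\,\|\bhbeta\|_2^2\leqslant
 \tth\,\max_{i,\ell}(y_i-y_\ell)^2,
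\]
with the clean responses on the right. It follows that at least $h$
of the values in step (e) are bounded. The selected $h$-subset thus
has a bounded variance, and it contains one of these bounded values
since $2h>n$. So $\halpha$ is bounded, and so is
$\widehat y(\bx)$, uniformly in $\bx$.

(b) By (a) both breakdown values are at least $(n-h+1)/n$. Now set
$n-h+1$ responses equal to $T$ and let $T\to\infty$. The $\ximp_i$
stay bounded. If $\bhbeta$ stays bounded too, the values in step (e)
are bounded below and every $h$-subset contains one that tends to
$+\infty$. Then $\halpha\to\infty$. Only $n-h+1$ rows were changed,
so this applies to both breakdown values.

(c) The argument is the usual one \citep{LR91}. Either add $T$ to
$\lfloor(n+1)/2\rfloor$ responses, or subtract $T$ from the other
ones. The two intercepts differ by $T$, so they cannot both stay
bounded. \hfill$\square$

\vspace{4mm}
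\noindent{\bf Proof of Theorem~\ref{thm:known}.}
For $f,g\in\cF$ let $u(f,g)$ be the distance between the intervals
$I_f$ and $I_g$. Their convex hull $I$ has length at most
$\|f\|+\|g\|+u(f,g)$, and $|y-f|-|y-g|=|y_I-f|-|y_I-g|$. Applying
\eqref{eq:C1} twice shows that every $\eps$-compatible $P$ satisfies
\begin{equation}\label{eq:key}
 \big|(P-Q)\big[\,|y-f|-|y-g|\,\big]\big|\leqslant
 \eps\,\big(3\|f\|+3\|g\|+2u(f,g)\big).
\end{equation}

(a) The minimum in \eqref{eq:cellLAD} exists because the objective is
continuous and coercive on $\cF$. For any $g\in\cF$ we have
$L_Q(\hf)-L_Q(g)\leqslant4\eps(\|g\|-\|\hf\|)$ and
$u(\hf,g)\leqslant L_P(\hf)+L_P(g)$. Inserting both in \eqref{eq:key}
yields
\[
 (1-2\eps)L_P(\hf)+\eps\|\hf\|\leqslant(1+2\eps)L_P(g)+7\eps\|g\|.
\]
The error bound follows from \eqref{eq:errbound}. Taking for $g$ a
median of $Y$ gives $\eps\|\hf\|\leqslant2d_P$.

(b) By \eqref{eq:errbound} it suffices to find one $f\in\cF$ such
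that
\begin{equation}\label{eq:goal}
 \Phi_{P,g}(f):=(1-2\eps)L_P(f)+\eps\|f\|-L_P(g)-7\eps\|g\|\leqslant0
\end{equation}
for all $\eps$-compatible $P$ and all $g\in\cF$.

{\it First let $\eps\leqslant1/4$.} Each $\Phi_{P,g}$ is convex and
coercive on $\cF$, so the sets $\{\Phi_{P,g}\leqslant0\}$ are compact.
It is thus enough to satisfy \eqref{eq:goal} for finitely many pairs
$(P_k,g_k)$ at a time. By the minimax theorem,
\[
 \min_f\max_k\Phi_{P_k,g_k}(f)
 =\max_\omega\min_f\sum_k\omega_k\Phi_{P_k,g_k}(f),
\]
where $\omega$ ranges over the probability vectors. Fix $\omega$, and
put
\[
 \bar P=\sum_k\omega_kP_k,\qquad
 O=\sum_k\omega_kL_{P_k}(g_k),\qquad
 \Lambda=\sum_k\omega_k\|g_k\|.
\]
We have to produce an $f\in\cF$ with
\begin{equation}\label{eq:goal2}
 (1-2\eps)L_{\bar P}(f)+\eps\|f\|\leqslant O+7\eps\Lambda.
\end{equation}

Let $t_0$ be a median of the response under $\bar P$. Put
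$r(t)=\bar P(y>t)$ for $t>t_0$ and $r(t)=\bar P(y<t)$ for $t<t_0$, so
$r$ is integrable and $0\leqslant r\leqslant1/2$. Let $G_k$ be the
open interval between $t_0$ and $I_{g_k}$, which is empty when
$t_0\in I_{g_k}$. Define
\[
 \theta(t)=\sum_k\omega_k\ind\{t\in G_k\},\qquad
 \theta'(t)=\sum_k\omega_k\ind\{t\notin G_k\cup I_{g_k}\}.
\]
For $t\neq t_0$ these are the total weights of the intervals
$I_{g_k}$ lying on either side of $t$. Hence
$\theta+\theta'\leqslant1$ and
$\sum_{k,\ell}\omega_k\omega_\ell\,u(g_k,g_\ell)=2\int\theta\theta'$.
Applying \eqref{eq:key} to $P_k$ and to $P_\ell$ gives
\[
 L_{P_k}(g_\ell)+L_{P_\ell}(g_k)-L_{P_k}(g_k)-L_{P_\ell}(g_\ell)
 \leqslant2\eps\big(3\|g_k\|+3\|g_\ell\|+2u(g_k,g_\ell)\big).
\]
Multiplying by $\omega_k\omega_\ell/2$ and summing, we obtain
\begin{equation}\label{eq:avg}
 \sum_k\omega_kL_{\bar P}(g_k)\leqslant
 O+6\eps\Lambda+4\eps\int\theta\theta'.
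\end{equation}

Next, shift $g_k$ toward $t_0$ by the length of $G_k$, and call the
result $g_k^*\in\cF$. We claim that
\begin{equation}\label{eq:shift}
 L_{\bar P}(g_k^*)\leqslant A_k:=L_{\bar P}(g_k)-\int_{G_k}(1-2r)
 \qquad\mbox{and}\qquad
 A_k\geqslant\int_{\R\setminus I_{g_k}}r.
\end{equation}
The first inequality is trivial for empty $G_k$. Otherwise assume by
symmetry that $t_0<t_1:=\inf g_k$, and let $z=y_{[t_0,t_1]}$. Then
$y-g_k^*=(y-g_k+t_1-z)+(z-t_0)$, and the first bracket has absolute
value $|y-g_k|-(t_1-z)$. The $\bar P$-means of $t_1-z$ and $z-t_0$
are $\int_{G_k}(1-r)$ and $\int_{G_k}r$, which proves the first
inequality. For the second, $L_{\bar P}(g_k)$ is at least the mean
distance from $y$ to $I_{g_k}$. That mean is the integral of $1-r$
over $G_k$ plus the integral of $r$ over the rest of
$\R\setminus I_{g_k}$.

Put $A=\sum_k\omega_kA_k$. By \eqref{eq:avg} and \eqref{eq:shift},
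\[
 \int(\theta+\theta')\,r\ \leqslant\ A\ \leqslant\ O+6\eps\Lambda
 +\int\big(4\eps\theta\theta'-\theta(1-2r)\big).
\]
Now
$4\eps\theta\theta'-\theta(1-2r)\leqslant2\eps(\theta+\theta')r$.
Indeed, both sides are affine in $r$, the case $r=0$ follows from
$4\eps\leqslant1$, and the case $r=1/2$ follows from
$4\theta\theta'\leqslant(\theta+\theta')^2\leqslant\theta+\theta'$.
Therefore $(1-2\eps)A\leqslant O+6\eps\Lambda$. By convexity the rule
$f=\sum_k\omega_kg_k^*$ has $L_{\bar P}(f)\leqslant A$ and
$\|f\|\leqslant\Lambda$, which proves \eqref{eq:goal2}.

{\it Now let $\eps>1/4$.} Then $d_P\leqslant L_P(g)+7\eps\|g\|$, so
we only need a constant $T$ with $(1-2\eps)L_P(T)\leqslant d_P$. Put
$c=2\eps(1-2\eps)$. Let $V$ be the quantile of the observed responses
at a level drawn uniformly from $[(1-c)/2,(1+c)/2]$, independently of
$Y$, and take the trimmed mean $T=\E V$. Then $\psi(t)=\Pr(V>t)$ is
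the projection of $1/2+(Q(y>t)-1/2)/c$ on $[0,1]$. With
$\pi(t)=P(y>t)$ we have
\[
 L_P(T)\leqslant\E|Y-V|=\int\big(\psi(1-\pi)+(1-\psi)\pi\big)
 \qquad\mbox{and}\qquad d_P=\int\min(\pi,1-\pi).
\]
Consider a $t$ with $\pi=1/2-v$ and $v\geqslant0$, the other case
being symmetric. The first integrand is $\pi+2v\psi$, so we need
$2v(1-2\eps)\psi\leqslant2\eps\pi$. This is clear if $\psi=0$.
Otherwise \eqref{eq:C3} gives $\psi\leqslant1/2+(\eps-v)/c$, and then
\[
 2\eps\pi-2v(1-2\eps)\psi\ \geqslant\
 \eps-2v+v^2/\eps=(\eps-v)^2/\eps\ \geqslant\ 0.
\]
This completes the proof. \hfill$\square$

\vspace{4mm}
\noindent{\bf Proof of the Corollary.}
Since $\dim\cF_N=(2N^2+1)^p=o(n)$, the tuning levels
$\eps'\geqslant\eps$ tend to $\eps$. Combine
Proposition~\ref{prop:compat}(b) with Theorem~\ref{thm:known} at
level $\eps'$. By \eqref{eq:Rfacts} and
Proposition~\ref{prop:oracle},
$R_{\cF_N}(7\eps')\leqslant(\eps'/\eps)R_{\cF_N}(7\eps)\to
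R(7\eps)\leqslant7R(\eps)$. \hfill$\square$

\vspace{4mm}
\noindent{\bf Proof of Theorem~\ref{thm:sharp}.}
All clean datasets below have $d_P>0$, so their oracle errors are
positive. Their regressor is binary, so $R=R_{\Flin}$ for
$J_1=[0,1]$.

(a) Let the regressor be zero, and let half of the observed responses
be 0 and half be 1. This can come from a clean dataset with $n/2-m$
ones, or from one with $n/2-m$ zeros. Both have
$R(c\eps)\leqslant d_P=1/2-\eps$. Their values of $L_P(f)$ add up to
$|f(0)|+|1-f(0)|\geqslant1$, so one of them is at least $1/2$.

(b) Choose $\nu\in(0,1/2)$ with $(7-2\nu)(1-\nu)>c$. Let
$m\geqslant1/\nu$ and $k=\lceil\nu m\rceil\leqslant2\nu m$. The
observed data have $6m-k$ rows $(x,y)=(1,1)$ and $2m$ rows $(1,0)$.
The other rows, at least $2m$ of them, are $(0,0)$. Put $t=f(1)$.

If $|t|<\nu$, obtain $\bZ$ by turning $m$ of the rows $(1,0)$ into
$(1,1)$ and the other $m$ into $(0,0)$. Then $y=x$ in every row, so
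$R(c\eps)\leqslant c\eps$, whereas
\[
 \Err_P(f,\eps)\geqslant\frac{7m-k}n\,|1-t|
 \geqslant(7-2\nu)(1-\nu)\,\eps.
\]
If $|t|\geqslant\nu$, obtain $\bZ$ by turning $m$ rows $(1,1)$ and
$m$ rows $(0,0)$ into $(1,0)$. The zero rule shows that
$R(c\eps)\leqslant(5m-k)/n$. We contaminate the new case by moving
mass $\eps$ from $(0,0)$ to $x=1$. This gives
\[
 n\Err_P(f,\eps)\geqslant(5m-k)|1-t|+5m|t|\geqslant5m-k+k|t|
 \geqslant(1+\nu^2/5)(5m-k).
\]
So we can take $1+\kappa=\min\big((7-2\nu)(1-\nu)/c,\,1+\nu^2/5\big)$.

To transfer either example to the setting of the Corollary, draw $n'$
rows with replacement from one of its two clean datasets, and replace
each by its observed counterpart. With probability tending to 1 this
changes at most $\eps n'+(n')^{2/3}$ cells per column. The
contaminated sample has the same distribution for both clean
datasets. So for one of them the lower bound holds with probability
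at least $1/2-o(1)$, for infinitely many $n'$. \hfill$\square$

\vspace{4mm}
\noindent{\bf Equivalence of \eqref{eq:test} and $S<\infty$.}
In \eqref{eq:ladder} the $\rho_k$ are nondecreasing and
$\eps_k\leqslant2^{-k}$. Call $k\geqslant1$ {\it regular} if
$\rho_k\leqslant2\rho_{k-1}$. From one irregular index to the next
$\rho_k$ at least doubles, so the irregular indices contribute a
finite amount to $S$. The part of the integral \eqref{eq:test} over
$[\eps_k,\eps_{k-1}]$ lies between
$\ln\rho_{k-1}/(\rho_k\ln\rho_k)$ and $1/\rho_{k-1}$. For regular $k$
the lower bound is at least $1/(2\rho_k)$, because
$\rho_{k-1}\geqslant2$. \hfill$\square$

\vspace{4mm}
\noindent{\bf Proof of Theorem~\ref{thm:unknown}.}
Write $R=R_\cF(\eps)$, $H=R+\eps s$, and $\Lambda_k=s/\eps_k$.

We begin with the interval $I$. By Markov's inequality, $Y$ is
further than $r=2d_P/(1-2\eps)$ from its median with probability
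strictly below $1/2-\eps$. By \eqref{eq:C3}, more than half of the
observed responses then lie in an interval of length $2r$. So their
median absolute deviation is at most $2r$, and $s\leqslant4br$. With
\eqref{eq:Rfacts} this gives
\begin{equation}\label{eq:H}
 H\leqslant9bR/(1-2\eps).
\end{equation}
At least half of the observed responses lie within one median
absolute deviation of their median. By \eqref{eq:C3} that interval
has $P$-probability at least $1/2-\eps$, hence
$\Pr(Y\notin I)\leqslant\tau_b(\eps)$. It thus suffices to show that
\begin{equation}\label{eq:goal3}
 \Pr\big(Y\in I,\ |Y-F(\bX')|>(8S+60)\rho(\eps)H/\delta\big)
 \leqslant\delta.
\end{equation}
This is trivial if $R\geqslant s$, because $F$ takes values in $I$.
So assume $R<s$.

Let $g\in\cF$ attain $R$. Then $\|g\|\leqslant R/\eps<s/\eps\leqslant
\Lambda_K$. Let $k\geqslant1$ be the first index with
$\|g\|\leqslant\Lambda_k$. Either $k=1$ or $\Lambda_{k-1}<\|g\|$. In
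both cases $\eps\leqslant\eps_{k-1}$ and
$\eps\Lambda_{k-1}\leqslant H$. Therefore
\begin{equation}\label{eq:level}
 \rho_{k-1}\leqslant\rho(\eps)\qquad\mbox{and}\qquad
 \eps\Lambda_k\leqslant\rho(\eps)H.
\end{equation}
If $I_g$ does not meet $I$, replace $g$ by the nearest endpoint of
$I$. This increases neither $\|g\|$ nor $\ind\{y\in I\}|y-g|$. Now
$\sup|y_I-g|\leqslant s+\|g\|$, so by \eqref{eq:C2} the objective of
Step 2 at $g$ is at most $2R+\eps s\leqslant2H$. Hence
\begin{equation}\label{eq:width}
 w_k\leqslant2H/\delta_k\leqslant4S\rho(\eps)H/\delta.
\end{equation}

Next we show that $Y$ is usually close to the first $k$ bands. Fix
$\ell\leqslant k$ and put $u=y-f_\ell(\bx)$. The interval
$I_{f_\ell}$ meets $I$, since otherwise an endpoint of $I$ would be
strictly better in Step 2. So
$M:=\sup|y_I-f_\ell|\leqslant s+\Lambda_\ell\leqslant2\Lambda_\ell$.
For every $w\geqslant0$ we claim that
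\begin{equation}\label{eq:hinge}
 \big|(P-Q)\big[\ind\{y\in I\}(|u|-w)_+\big]\big|
 \leqslant\eps(3M+\Lambda_\ell)\leqslant7\eps\Lambda_\ell\,.
\end{equation}
For $w\geqslant M$ the integrand vanishes. For $w<M$ write
$(|u|-w)_+=(|u-w|+|u+w|)/2-w$, and apply \eqref{eq:C2} to
$f_\ell\pm w$ and \eqref{eq:C3} to the last term.

Put $T=60\rho(\eps)H/\delta$ and
\[
 \chi_\ell(\bx,y)=\ind\{y\in I\}\min\big(T,\dist(y,B_\ell(\bx))\big).
\]
This is the difference of the integrands in \eqref{eq:hinge} for
$w=w_\ell$ and $w=w_\ell+T$. By Markov's inequality and the choice of
$w_\ell$, its mean under $Q$ is at most $T\delta_\ell$. By
\eqref{eq:lip}, passing from $\bX$ to $\bX'$ adds at most
$\eps\Lambda_\ell$ to its mean under $P$. So
$\E\chi_\ell(\bX',Y)\leqslant T\delta_\ell+15\eps\Lambda_\ell$. Since
$\sum_{\ell\leqslant k}\Lambda_\ell\leqslant2\Lambda_k$, we find by
\eqref{eq:level} that
\[
 \Pr\big(\chi_\ell(\bX',Y)=T\mbox{ for some }\ell\leqslant k\big)
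 \leqslant\frac\delta2+\frac{30\eps\Lambda_k}T\leqslant\delta.
\]
Suppose that this event does not occur and that $Y\in I$. After the
projection on $B_k(\bX')$ the prediction is within $2w_k+T$ of $Y$.
For any compact interval $B$ we have
$|z_B-Y|\leqslant\max(|z-Y|,\dist(Y,B))$, so the remaining
projections preserve this bound. Together with \eqref{eq:width} this
proves \eqref{eq:goal3}. \hfill$\square$

\vspace{4mm}
\noindent{\bf Proof of Theorem~\ref{thm:price}.}
We first choose the levels. Since $S=\infty$, the sum of $1/\rho_k$
over the regular $k$ diverges. A regular $k$ satisfies
$\eps_k\rho_k\leqslant2\eps_{k-1}$. Hence $\eps_k\rho_k\to0$ along
the regular indices, and
$\eps_k/\eps_{k-i}\leqslant2^{2-i}/\rho_k$ for
$1\leqslant i\leqslant k$. Fix $M\geqslant40C$ with
$1/M<1/2-\delta$, and fix $i$ with $2^{i-2}\geqslant M$. The sum
still diverges over the regular $k\geqslant3$ in some residue class
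modulo $i$. From the corresponding $\eps_k$ we can thus select
$1/4>e_0>e_1>\cdots>e_N$ such that the numbers
$\pi_\ell=1/(M\rho(e_\ell))$ satisfy
\[
 e_\ell/e_{\ell-1}\leqslant\pi_\ell\quad(\ell=1,\ldots,N)
 \qquad\mbox{and}\qquad\sum_{\ell=1}^N\pi_\ell\geqslant M^2.
\]

The regressors are a variable $X_0$ that is uniform on $[0,1]$, and
$N$ blocks of dummy variables. The blocks and $X_0$ are independent.
Block $\ell$ has $\lceil1/e_\ell\rceil\leqslant2/e_\ell$ cells. On an
event $A_\ell$ of probability $\pi_\ell$ one of them, chosen
uniformly, equals 1, and otherwise they are all zero. Put
\[
 Y=\bbeta^\top\bX=X_0+\sum_{\ell=1}^N2^{-\ell}\ind\{A_\ell\}.
\]
Then $Y$ lies in $[0,2]$ and has a density bounded by 1. An interval
$[t-r,t+r]$ with probability at least $1/4$ thus has
$r\geqslant1/8$, and $|Y-t|\leqslant r+2\leqslant17r$. This proves
the statement about $\tau_b$.

Let $g_\ell$ be the linear rule that uses the true coefficients of
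$X_0$ and of blocks $1,\ldots,\ell-1$, with all cells winsorized to
$[0,1]$, and ignores the other blocks. As the $\pi_\ell$ are
nonincreasing and $e_k/e_{k-1}\leqslant1/4$,
\[
 L_P(g_\ell)\leqslant2\cdot2^{-\ell}\pi_\ell
 \qquad\mbox{and}\qquad
 \|g_\ell\|\leqslant\sum_{k=0}^{\ell-1}\frac{2^{1-k}}{e_k}
 \leqslant\frac{8\cdot2^{-\ell}}{e_{\ell-1}}\,.
\]
So $R(e_\ell)\leqslant10\cdot2^{-\ell}\pi_\ell$, and therefore
\begin{equation}\label{eq:tol}
 C\rho(e_\ell)R(e_\ell)\leqslant2^{-\ell}/4
 \qquad(\ell=1,\ldots,N).
\end{equation}
The rule $g_{N+1}$ that uses all blocks fits exactly, so
$R(\eps)\leqslant\eps\|g_{N+1}\|$. Since $\eps_k\rho_k\to0$ along the
regular indices, there is a level $e_*\in(0,1/4)$ with
$C\rho(e_*)R(e_*)\leqslant2^{-N}/4$. Our set of levels is
$\{e_1,\ldots,e_N,e_*\}$.

Take any rule $f$, and put
$G=\{\bx:|f(\bx)-\bbeta^\top\bx|\leqslant2^{-N}/4\}$. If
$\Pr(\bX\in G)<1-\delta$ we are done, with $\eps=e_*$ and $\bX'=\bX$.
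Otherwise let $W=\sum_\ell\ind\{A_\ell\}$. Its variance is at most
$\E W$, and $\E W\geqslant M^2$, so $\E|W-\E W|\leqslant\E W/M$. Hence
\[
 \sum_\ell\pi_\ell\Pr(\bX\in G\mid A_\ell)=\E\big[W\ind\{\bX\in G\}\big]
 \geqslant(1-\delta-1/M)\sum_\ell\pi_\ell\,.
\]
So $\Pr(\bX\in G\mid A_\ell)\geqslant1-\delta-1/M$ for some $\ell$.
Whenever $A_\ell$ does not occur, set a uniformly chosen cell of
block $\ell$ to 1. The resulting $\bX'$ is $e_\ell$-contaminated, and
it is distributed as $\bX$ given $A_\ell$. With probability at least
$1-\delta-1/M-\pi_\ell>\delta$, we have $\bX'\in G$ while $A_\ell$
did not occur. In that case $Y=\bbeta^\top\bX'-2^{-\ell}$, so
$|Y-f(\bX')|\geqslant3\cdot2^{-\ell}/4$. By \eqref{eq:tol} this
exceeds $C\rho(e_\ell)R(e_\ell)$. \hfill$\square$

\vspace{4mm}
\noindent{\bf Proof of Proposition~\ref{prop:linear}.}
If $B\eps>1$, then \eqref{eq:Rfacts} gives
$R_{\Flin}(\eps)\leqslant d_P\leqslant B\,R(\eps)$. So assume
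$B\eps\leqslant1$. Let $\xi_j$ be $(X_j)_{J_j}$ minus its mean. Then
$|\xi_j|\leqslant B$, the variance of $\xi_j$ is at most 1, and
$\Cov(\xi_j,X_j)\geqslant1-\eps\geqslant1/2$. By duality of norms,
\[
 \kappa:=\min_{\bv}\big(\|\bbeta-\bv\|_2+\eps\|\bv\|_1\big)
 =\max\{\bu^\top\bbeta:\ \|\bu\|_2\leqslant1,\
 \|\bu\|_\infty\leqslant\eps\}.
\]
Take optimal $\bv$ and $\bu$, and note that $u_j\beta_j\geqslant0$
for all $j$. Put $d_E=\min_t\E|E-t|$. By independence every rule has
$L_P(f)\geqslant d_E$, so $d_E\leqslant R(\eps)$. With a suitable
intercept, the rule in $\Flin$ with slopes $\bv$ has
$L_P(f)\leqslant d_E+\|\bbeta-\bv\|_2+\eps\|\bv\|_2$ and
$\|f\|\leqslant B\|\bv\|_1$. Therefore
$R_{\Flin}(\eps)\leqslant R(\eps)+2B\kappa$, and it remains to show
that $\kappa\leqslant16R(\eps)$.

Let $V$ be the projection of $\sum_ju_j\xi_j$ on $[-3,3]$. Given the
other regressors, $\beta_jV$ is nondecreasing in $X_j$, so their
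conditional covariance is nonnegative. By Chebyshev's inequality,
$|\sum_{k\neq j}u_k\xi_k|\leqslant2$ with probability at least $3/4$.
On that event the projection has no effect since
$|u_j\xi_j|\leqslant1$, and the conditional covariance is at least
$u_j\beta_j/2$. Summing over $j$ gives $\Cov(V,Y)\geqslant3\kappa/8$.

Now take any bounded rule $f$, and expand $V$ and $f(\bX)$ in
martingale differences along $X_1,\ldots,X_p$. By independence their
$j$-th differences have $L^2$ norms at most $|u_j|\leqslant\eps$ and
$\Delta_j(f)$. So $\Cov(V,f(\bX))\leqslant\eps\|f\|$. Also
$\Cov(V,Y-f(\bX))\leqslant6L_P(f)$, because $|V-\E V|\leqslant6$.
Adding these and using Proposition~\ref{prop:oracle} yields
$3\kappa/8\leqslant6R(\eps)$. \hfill$\square$

\end{document}
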